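# Instrument Extraction and the Minimax Risk of Linear IV Models with Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When instruments may be invalid, a common strategy is to find a valid and relevant instrument and then run IV. We show that this strategy loses only constant factors if the instrument is learned rather than selected. We consider i.i.d. linear IV models with one regressor, a bounded coefficient, bounded conditional means, and errors restricted only by a conditional second moment bound. The identifying restrictions are arbitrary, provided they remain true when the invalidity is scaled down. This covers sure sets, majority and plurality rules, sparsity, and smoothness. A black-box algorithm turns any estimator with maximal root mean squared error $\Delta$ at sample size $n$ into an instrument $h$, learned from $O(n)$ observations. In mean square, $E[hx]=1+O(\Delta)$, $E[hu]=O(\Delta)$, and $h=O(\sqrt n\Delta)$. Hence, up to constant factors in risk and sample size, the minimax risk is the smallest learnable ratio of invalidity plus sampling noise to relevancy. The constants do not depend on the number of instruments. In an example where two thirds of the instruments are valid, the extracted instrument gives a consistent estimator, while every selection rule leaves the 2SLS estimand biased in the worst case.

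**Key Words:** Invalid instruments, Weakly valid instruments, Learned instruments, Instrument selection, Split-sample IV, Minimax risk.

**JEL Classification:** C1, C26, C5

## 1 Introduction

Lee and Xu (2018) point out that when observed instruments are expanded into many sieve functions, some of these functions can be invalid and others irrelevant. Their Double Boosting algorithm, developed further by Hao and Lee (2024), ranks the candidates by a ratio of invalidity to relevancy and applies GMM to those it selects. The same two steps, finding good instruments and then using them, underlie the methods of Andrews (1999) and Cheng and Liao (2015).

Other estimators use different identifying restrictions, and some never name a valid instrument. Han (2008) takes a median of just-identified estimates. Kang, Zhang, Cai, and Small (2016) and Guo, Kang, Cai, and Small (2018) use majority and plurality rules. Kolesár, Chetty, Friedman, Glaeser, and Imbens (2015) let every instrument be invalid, provided the direct effects are uncorrelated with the first stage. Guo, Zheng, and Bühlmann (2022) exploit curvature of the first stage. Guo (2023) and Mei, Fan, and Guo (2026) design inference to survive the mistakes that selection makes on locally invalid instruments.

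This raises a basic question. Can the coefficient be accurately estimable although no valid and relevant instrument can be found from the data? If so, the two-step strategy has a limit that no better algorithm can remove.

Special cases are understood. When all instruments are valid, Chamberlain (1987) identifies the optimal one. Belloni, Chen, Chernozhukov, and Hansen (2012) and Chen, Chen, and Lewis (2021) attain his bound when that instrument is consistently estimable. Mikusheva and Sun (2022) find the threshold for consistency with valid instruments and an unrestricted linear first stage. When the first stage is well estimated and the invalidity lies in a convex symmetric set, Armstrong and Kolesár (2021), building on Donoho (1994), show that a fixed combination of moments is nearly optimal.

However, restrictions such as the majority rule are not convex, and fixed linear rules can be far from optimal on nonconvex sets (Cai and Low 2004). In high dimension, moreover, neither the first stage nor the invalidity need be consistently estimable. We know of no general answer for such models.

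In this paper, we show that the answer is no for every model that satisfies two conditions. The first is a set of moment bounds, with no other restriction on the errors. The second is that the model remains true when the invalidity is scaled down. We propose an algorithm, which we call "Instrument Extraction", that takes an estimator as a black box and returns one function of the observed instruments. Just-identified IV with that function matches the maximal risk of the estimator, up to constant factors in risk and sample size. It follows that a population version of the ratio of Lee and Xu (2018) determines the minimax risk of all these models, in the same sense. When the distributions of the instruments are dominated, we also express this risk as a least favorable posterior GMM variance.

The algorithm runs the estimator on synthetic outcomes and records its response to one outcome. Turning a procedure into a predictor in this way is the idea of the hybrid argument of Yao (1982). Vadhan (2017) and Kothari and Livni (2018) use it to obtain weak learners from tests. Their arguments give correlation with a target, which corresponds to relevancy. We also need validity, at the order of the estimator's own error. For this we average derivatives over a rectangle of synthetic models, much as integrated gradients (Sundararajan, Taly, and Yan 2017) average them along a path. We control the remainder by the decomposition of Hoeffding (1948) and Efron and Stein (1981), using the fact, familiar from bagging (Buja and Stuetzle 2006), that resampling damps its higher-order terms.

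Section 2 states the model and the criterion. Section 3 reviews split-sample IV. Section 4 presents the algorithm and the main theorems. Section 5 shows that selection cannot replace learning. Section 6 concludes, and the proofs are in Section 7 (Appendix).

## 2 Model

We observe i.i.d. copies of $(y,x,w)\sim P$, where $y$ and $x$ are scalars and the instruments $w$ take values in any measurable space. Let
$$y=\beta x+u,\qquad f(w)=E(x|w),\qquad g(w)=E(u|w),\qquad m(w)=E(y|w)=\beta f(w)+g(w). \tag{1}$$
Thus $f$ is the first stage and $g$ is the invalidity. We write $P_w$ for the law of $w$, and $P[\cdot]$ for the expectation over a new observation with all training data held fixed. A sieve instrument $z_j(w)$ is valid when $P[z_jg]=0$.

**Assumption 1:** *$|\beta|\le1$, $|f|\le1$, $|m|\le1$, $E(x^2|w)\le\sigma^2$, and $E(y^2|w)\le\sigma^2$, for a known $\sigma^2\ge8$.*

Any known finite bounds can be brought to this form by rescaling $x$ and $y$ and enlarging $\sigma$.

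The researcher's identifying restrictions are a set $\mathcal H$ of triples $(P_w,f,g)$. The *model* $\mathcal M$ consists of all pairs $(P,\beta)$ that satisfy Assumption 1 and have $(P_w,f,g)\in\mathcal H$. The errors may therefore be endogenous, heteroskedastic, and heavy tailed.

**Assumption 2:** *If $(P_w,f,g)\in\mathcal H$ and $t\in[1/2,3/4]$, then $(P_w,f,tg)\in\mathcal H$.*

Assumption 2 says that less invalid instruments are also allowed. It holds for each restriction in Table 1 and for their unions and intersections, combined with any restriction on $(P_w,f)$.

**Table 1: Restrictions that satisfy Assumption 2**

| Restriction | Condition on $g$ |
|---|---|
| Sure set $\mathcal S$ | $P[z_jg]=0$ for $j\in\mathcal S$ |
| Sparse invalidity, majority rule | At most a given number of coefficients of $g$ are nonzero |
| Plurality rule | Zero is the most frequent ratio of coefficients of $g$ and $f$ |
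| Uncorrelated direct effects | $P[fg]=0$ |
| Controls, curvature | $g$ lies in a given linear space |
| Bounded or smooth invalidity | $g$ lies in a norm ball centered at zero |

**Definition 1 (Learner):** A learner is a measurable, possibly randomized, rule that maps a training sample to a bounded function $\hat h$ of $w$.

**Definition 2 (Double criterion):** For a bounded function $h$ of $w$,
$$\omega_n(h)=\frac{(P[hu])^2+P[h^2]/n}{(P[hx])^2}, \tag{2}$$
with $\omega_n(h)=\infty$ if $P[hx]=0$.

If $x$ and $u$ have unit second moments, then $\omega_n(h)=(1+n\rho_u^2)/(n\rho_x^2)$, where $\rho_u$ and $\rho_x$ are the uncentered correlations of $h$ with $u$ and $x$. So (2) is a population analogue of the ratio of LM statistics in Lee and Xu (2018, equation (24)), with equal exponents. The 1 appears because the validity statistic of an exactly valid instrument is in general of order one. We do not use their selection theorem.

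We also use the quadratic loss
$$L_n(h)=(P[hx]-1)^2+(P[hu])^2+P[h^2]/n .$$
Since $\inf_cL_n(ch)=\omega_n(h)/(1+\omega_n(h))$, read as 1 when $\omega_n(h)=\infty$,
$$\min\{1,\omega_n(h)\}\le 2L_n(h). \tag{3}$$

All estimators take values in $[-1,1]$. Truncation to this interval never increases their error.

## 3 Split-Sample IV (SSIV)

Following Angrist and Krueger (1995), the instrument is learned on one sample and used on another.

**Algorithm 1 (SSIV)**

1. Compute $\hat h$ from the training sample.
2. On $n$ further observations, compute $\sum_i\hat h(w_i)y_i\big/\sum_i\hat h(w_i)x_i$ and truncate it to $[-1,1]$. Call the result $\tilde\beta$, with $\tilde\beta=0$ if the denominator is zero.

**Theorem 1:** *Under Assumption 1, for every learner,*
$$E(\tilde\beta-\beta)^2\le32\sigma^2\,E\min\{1,\omega_n(\hat h)\}.$$

**Proof:** Appendix A.

This direction is elementary: a good instrument gives a good estimator. We now turn to the converse.

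## 4 Instrument Extraction

### 4.1 Extraction Algorithm

For real $p$ and $q$, let $\kappa(p,q)$ be the signed measure on $\mathbb R^2$ with masses
$$\frac{2\pm p}{8}\ \text{ at }(\pm4,0),\qquad \frac{2\pm q}{8}\ \text{ at }(0,\pm4). \tag{4}$$
It has total mass one and mean $(p,q)$, and each coordinate has second moment 8. It is affine in $(p,q)$, and it is a probability measure when $|p|,|q|\le2$.

Let $\mathcal T=[-1/4,1/4]\times[1/2,3/4]$. For $s=(a,t)\in\mathcal T$, define the law $Q_s$ of a synthetic observation $(y^*,x^*,w)$ by
$$w\sim P_w,\qquad (y^*,x^*)\,|\,w\sim\kappa\big(af(w)+tm(w),\,f(w)\big). \tag{5}$$
Under $Q_s$ the first stage is $f$, and
$$E(y^*|w)=\beta_sf(w)+tg(w),\qquad \beta_s=a+t\beta .$$
Hence $(Q_s,\beta_s)$ satisfies Assumption 1 and has invalidity $tg$. Under Assumption 2 it belongs to $\mathcal M$ whenever $(P,\beta)$ does.

Let $\hat\beta$ be any estimator based on $n$ observations, and let $M=\lceil\sigma^2\rceil$.

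**Algorithm 2 (Instrument Extraction)**

1. Divide $Mn$ training observations into blocks $I_1,\dots,I_n$ of size $M$.
2. For each block and each $s=(a,t)\in\mathcal T$, form the finitely supported signed measure
$$\hat Q_{i,s}=\frac1M\sum_{j\in I_i}\kappa(ax_j+ty_j,\,x_j)\otimes\delta_{w_j}.$$
3. Define the weak learner
$$h_{i,s}(w)=\frac18\int\Big\{\hat\beta\big(o_{-i},(4,0,w)\big)-\hat\beta\big(o_{-i},(-4,0,w)\big)\Big\}\prod_{k\ne i}\hat Q_{k,s}(do_k), \tag{6}$$
where $(o_{-i},o)$ is the sample with $o$ in position $i$ and $o_k$ in each position $k\neq i$.
4. Return $\hat h$, the average of $\sum_{i=1}^nh_{i,s}$ over $s$ uniform on $\mathcal T$.

**Remark 1:** The parameter $a$ adds a multiple of $x$ to the synthetic outcome, and an accurate estimator must respond with slope one. The parameter $t$ adds a multiple of $y$, and it must respond with slope $\beta$. Both responses pass through the same sensitivity $\hat h$. The proof turns this into $P[\hat hx]\approx1$ and $P[\hat hy]\approx\beta$, so that $P[\hat hu]\approx0$.

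**Remark 2:** The sum in (6) has exponentially many terms. If $|x|,|y|\le2$, each $\hat Q_{k,s}$ is a probability measure and the sum can be simulated. Draw $s$ and $i$ uniformly, draw $o_k\sim\hat Q_{k,s}$ independently for $k\ne i$, and record $n/8$ times the expression in braces. The *simulated instrument* is the average of $n^2$ independent such draws. Evaluating it at a point takes $2n^2$ runs of $\hat\beta$.

Our main result holds separately for each data generating process.

**Theorem 2:** *Let $(P,\beta)$ satisfy Assumption 1. Let $\hat\beta$ be any estimator based on $n$ observations, and put*
$$\Delta^2=\sup_{s\in\mathcal T}E_{Q_s}(\hat\beta-\beta_s)^2 .$$

*(a) When the training data are drawn from $P$, the output of Algorithm 2 satisfies*
$$E(P[\hat hx]-1)^2\le21\Delta^2,\qquad E(P[\hat hu])^2\le169\Delta^2,\qquad E\,P[\hat h^2]\le n\Delta^2/6 .$$

*(b) Consequently $EL_n(\hat h)\le200\Delta^2$ and $E\min\{1,\omega_n(\hat h)\}\le400\Delta^2$.*

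*(c) If $|x|,|y|\le2$, then (b) also holds for the simulated instrument.*

**Proof:** Appendix B.

The algorithm uses neither $\mathcal H$ nor $\Delta$, and neither $f$ nor $g$ has to be consistently estimable. For data bounded as in (c), a polynomial-time estimator yields a polynomial-time learner.

Theorem 2 does not use Assumption 2. It therefore also applies to models that require each nonzero violation to exceed a minimum size, provided the estimator remains accurate when that size is halved.

The validity of $\hat h$ is approximate, and it rests on the restrictions that make $\hat\beta$ accurate. The theorem does not test those restrictions. Nor does it justify conventional $t$-intervals, since the bias need not be small relative to the standard error.

### 4.2 Minimax Risk

Define
$$R_n=\inf_{\hat\beta}\sup_{\mathcal M}E(\hat\beta-\beta)^2,\qquad \Omega_n=\inf_{\hat h}\sup_{\mathcal M}E\min\{1,\omega_n(\hat h)\},$$
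where estimators and learners use $n$ observations. Let $\mathcal M^\circ$ consist of the members of $\mathcal M$ with $(y,x)|w\sim\kappa(m(w),f(w))$. Let $R_n^\circ\le R_n$ be the minimax risk over $\mathcal M^\circ$.

Take a finitely supported prior $\pi$ on $\mathcal M^\circ$. Write $E_*$ and $\mathrm{Var}_*$ for posterior moments given $n$ observations, and put
$$J_n=\sup_h\frac{(E_*P[hx])^2}{E_*P[h^2]/n+E_*(P[hu])^2+\mathrm{Var}_*(P[hx])},\qquad B_n=\sup_\pi E\,\frac1{1+J_n}. \tag{7}$$
Here $h$ ranges over bounded functions, $0/0=0$, and the last expectation is under the prior predictive law.

**Theorem 3:** *Under Assumptions 1 and 2:*

*(a) $R_{2n}\le32\sigma^2\,\Omega_n$ and $\Omega_{Mn}\le400R_n^\circ\le400R_n$.*

*(b) $B_{Mn}\le200R_n$. If the laws $P_w$ in $\mathcal H$ are dominated by one $\sigma$-finite measure, then also $R_{4Mn}\le10^6\sigma^4B_n$.*

**Proof:** Appendix C.

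Part (a) immediately gives a necessary and sufficient condition for consistency.

**Corollary 1:** *Consider a sequence of models indexed by $n$ that satisfy Assumptions 1 and 2 with a common $\sigma$. A uniformly consistent estimator based on $O(n)$ observations exists if and only if some learner based on $O(n)$ observations has $\omega_n(\hat h)\to0$ in probability, uniformly over the model.*

**Remark 3:** Suppose $P_w$ is fixed, $z=(z_1,\dots,z_\ell)'$ is an orthonormal sieve, $f=\gamma'z$, and $g=\alpha'z$. With $\bar\gamma=E_*\gamma$, the supremum in (7) is
$$J_n=\bar\gamma'\Big\{\tfrac1nI+E_*(\alpha\alpha')+\mathrm{Var}_*(\gamma)\Big\}^{-1}\bar\gamma .$$
This is a GMM information in which sampling noise, invalidity, and uncertainty about relevancy are added together. For $\alpha=0$ and known $\gamma$, it is the concentration parameter $n\|\gamma\|^2$. Weighting matrices enlarged by a misspecification term appear in Armstrong and Kolesár (2021). Theorem 3(b) shows that the posterior version gives the minimax risk, in the stated sense, without convexity.

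**Remark 4:** Part (a) gives $R_{2Mn}\le12800\,\sigma^2R_n^\circ$. A risk bound proved for the bounded errors in (4) thus extends to all errors with two bounded conditional moments, with no logarithmic loss.

**Remark 5:** Assumption 2 cannot be dropped. If $f\equiv1$ and $g\equiv1/2$ are known, then $R_n\le\sigma^2/n$, but $\omega_n(h)\ge1/4$ for every $h$. Nor can arbitrary restrictions on the errors be added. If $x$ is known to be exogenous and $f\equiv0$, then OLS can be consistent although no instrument is relevant.

## 5 Selection versus Learning

We now show that Theorem 3(a) fails if learners may only select from a given list of instruments. The example also illustrates how (7) is used.

Let $w$ be uniform on $\ell$ cells, arranged in $\ell/3$ known triples, and let $f\equiv1$. In each triple, $g$ equals an unknown common value $b\in[0,1/2]$ on one unknown cell and zero on the other two. The listed instruments are the cell dummies. All are relevant, at least two thirds are exactly valid, and Assumption 2 holds.

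Apply population 2SLS, or GMM with any diagonal weighting matrix, to a selected set of dummies. The estimand is $P[hy]/P[hx]$ for some $h\ge0$ that is not identically zero. We call a learner that always returns such an $h$ a *selection rule*.

**Theorem 4:** *Consider this model under Assumption 1, with $2\le n\le\ell\le n^2$. There are constants $c,C>0$, depending only on $\sigma$, such that the following hold.*

*(a) $c\sqrt\ell/n\le R_n\le C\sqrt\ell/n$. Moreover, there is an estimator whose extracted instrument satisfies*
$$E\min\{1,\omega_n(\hat h)\}\le C\min\Big\{\frac{\sqrt\ell}{n},\ \frac{\ell}{n^2b^2}\Big\}$$
*at every member of the model.*

*(b) Fix $\epsilon>0$ and a positive integer $c_0$, and let $\ell\ge n^{1+\epsilon}$. For all large $n$, every selection rule based on $c_0n$ observations has*
$$\sup E\Big(\frac{P[\hat hy]}{P[\hat hx]}-\beta\Big)^2\ge c_\epsilon ,$$
*where the supremum is over members with $b=1/2$, and $c_\epsilon>0$ depends only on $\epsilon$.*

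**Proof:** Appendix D.

For example, take $\ell$ of order $n^{1+\epsilon}$ with $0<\epsilon<1$, and $b=1/2$. SSIV with the extracted instrument has mean squared error $O(n^{-1+\epsilon})$, whereas the worst-case bias of every selection rule stays bounded away from zero. A successful instrument must give negative weight to some doubtful cells, so that their invalidity cancels that of the others.

## 6 Conclusions

Under Assumptions 1 and 2, estimating the IV coefficient and learning one nearly valid and relevant instrument are equally hard, up to constant factors in risk and sample size. The ratio of invalidity plus sampling noise to relevancy measures the difficulty of both. Restricting the search to subsets of a list can destroy consistency. We have not optimized the constants, and the polynomial-time guarantee is proved only for bounded data.

## 7 Appendix

### A. Proof of Theorem 1

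Condition on $\hat h=h$. The squared error never exceeds 4, so we may assume $\omega_n(h)<1$. Rescaling $h$ changes neither $\tilde\beta$ nor $\omega_n(h)$, so let $P[hx]=1$.

Let $U$ and $G$ be the sample means of $hu$ and $hx$. If $|G-1|\le1/2$, then $|\tilde\beta-\beta|\le|U/G|\le2|U|$. Otherwise $(\tilde\beta-\beta)^2\le4\le16(G-1)^2$. Since $E(u^2|w)\le4\sigma^2$,
$$E(\tilde\beta-\beta)^2\le4EU^2+16E(G-1)^2\le4(P[hu])^2+32\sigma^2P[h^2]/n\le32\sigma^2\omega_n(h).\qquad\square$$

### B. Proof of Theorem 2

Write $\|X\|=(EX^2)^{1/2}$. For a bounded measurable function $\varphi$ of one synthetic observation, put
$$D\varphi(w)=\frac{\varphi(4,0,w)-\varphi(-4,0,w)}8,\qquad D'\varphi(w)=\frac{\varphi(0,4,w)-\varphi(0,-4,w)}8,$$
and let $\varphi_0(w)$ be the average of these four values of $\varphi$. By (4), the integral of $\varphi$ against the measure formed from a block $I$ is
$$T_s\varphi=\frac1M\sum_{j\in I}\big\{\varphi_0(w_j)+(ax_j+ty_j)D\varphi(w_j)+x_jD'\varphi(w_j)\big\}. \tag{8}$$
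For $r\in\{x,y\}$, define
$$\Xi_r\varphi=\frac1M\sum_{j\in I}r_jD\varphi(w_j)-P[rD\varphi].$$
Then
$$\partial_aT_s\varphi=P[xD\varphi]+\Xi_x\varphi,\qquad\partial_tT_s\varphi=P[yD\varphi]+\Xi_y\varphi. \tag{9}$$
The map $T_s$ preserves constants, while $D$ and $\Xi_r$ send them to zero. Also $E\,\Xi_r\varphi=0$.

**Lemma 1:** *Let $v=\mathrm{Var}_{Q_s}(\varphi)$. Then $ET_s\varphi=E_{Q_s}\varphi$, and*
$$\mathrm{Var}(T_s\varphi)\le v/3,\qquad P[(D\varphi)^2]\le v/6,\qquad E(\Xi_r\varphi)^2\le v/6 .$$

**Proof:** Under $Q_s$ and given $w$, the point $(y^*,x^*)$ lies on each axis with probability $1/2$. On the first axis, $\varphi$ equals a constant plus $4\varepsilon D\varphi(w)$, where the sign $\varepsilon$ has mean $(af+tm)/2\in[-1/2,1/2]$. Its variance there is at least $12(D\varphi)^2$. The second axis is treated in the same way. Hence
$$\mathrm{Var}_{Q_s}(\varphi|w)\ge6\{(D\varphi)^2+(D'\varphi)^2\}. \tag{10}$$
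This gives the second inequality. The third follows from $E(\Xi_r\varphi)^2\le\sigma^2P[(D\varphi)^2]/M$.

Let $X$ be one summand of (8). Since $\kappa$ is affine, $E(X|w)=E_{Q_s}(\varphi|w)$. Since $|a|+t\le1$, (10) gives
$$\mathrm{Var}(X|w)\le\sigma^2(|D\varphi|+|D'\varphi|)^2\le\frac{\sigma^2}3\mathrm{Var}_{Q_s}(\varphi|w).$$
As $\sigma^2/3\ge1$, the law of total variance yields $\mathrm{Var}(X)\le\sigma^2v/3$. Averaging $M\ge\sigma^2$ independent summands completes the proof. $\square$

We apply these maps to the $n$ arguments of $\hat\beta$, using block $I_i$ for argument $i$.

- Let $\Phi(s)$ result from applying $T_s$ to every argument.
- The weak learner $h_{i,s}$ results from applying $D$ to argument $i$ and $T_s$ to the others. Put $h_s=\sum_ih_{i,s}$.
- Let $\xi_{r,s}$ be the sum over $i$ of the results of applying $\Xi_r$ to argument $i$ and $T_s$ to the others.

Given the data, $\Phi$ is a polynomial in $s$. The product rule and (9) give
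$$\partial_a\Phi(s)=P[xh_s]+\xi_{x,s},\qquad\partial_t\Phi(s)=P[yh_s]+\xi_{y,s}. \tag{11}$$

**Lemma 2:** *For every $s\in\mathcal T$ and $r\in\{x,y\}$,*
$$\|\Phi(s)-\beta_s\|\le\Delta,\qquad\|\xi_{r,s}\|\le\Delta/2,\qquad E\,P[h_s^2]\le n\Delta^2/6 .$$

**Proof:** Fix $s$ and take the Hoeffding decomposition $\hat\beta=\sum_{A\subset\{1,\dots,n\}}\psi_A$ under $Q_s^n$. The bounded function $\psi_A$ depends only on the arguments in $A$, and it has mean zero in each of them when the others are fixed. With $v_A=E_{Q_s}\psi_A^2$,
$$(\psi_\emptyset-\beta_s)^2+\sum_{A\ne\emptyset}v_A\le\Delta^2. \tag{12}$$

Apply Lemma 1 to one argument in $A$ at a time, holding the others fixed, and integrate. Each use of $T_s$ multiplies the squared $L^2$ norm by at most $1/3$. A use of $D$ or $\Xi_r$ multiplies it by at most $1/6$. By linearity, each step preserves the zero means in the other arguments. After $T_s$ or $\Xi_r$ has been applied to an argument in $A$, the result has mean zero in the corresponding block.

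The image of $\psi_A$ in $\Phi(s)$ thus depends only on the blocks in $A$ and has mean zero in each. The blocks are independent, so the images for different $A$ are orthogonal. Hence
$$\|\Phi(s)-\beta_s\|^2\le(\psi_\emptyset-\beta_s)^2+\sum_{A\ne\emptyset}3^{-|A|}v_A\le\Delta^2 .$$

Since $\Xi_r$ annihilates constants, the image of $\psi_A$ in $\xi_{r,s}$ is a sum of $|A|$ terms. Each has squared norm at most $3^{1-|A|}v_A/6$. Each depends only on the blocks in $A$ and has mean zero in every one of them. The images for different $A$ are again orthogonal, and $k^23^{1-k}\le4/3$ for all integers $k\ge1$. Therefore
$$\|\xi_{r,s}\|^2\le\frac16\sum_{A\neq\emptyset}|A|^23^{1-|A|}v_A\le\frac29\Delta^2\le\frac{\Delta^2}4 .$$

Only sets $A$ containing $i$ contribute to $h_{i,s}$. For each $w$ their images are orthogonal, because the sets $A\setminus\{i\}$ are distinct. By the Cauchy–Schwarz inequality and $k3^{1-k}\le1$,
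$$E\,P[h_s^2]\le n\sum_iE\,P[h_{i,s}^2]\le\frac n6\sum_{A\neq\emptyset}|A|3^{1-|A|}v_A\le\frac{n\Delta^2}6.\qquad\square$$

**Proof of Theorem 2:**

(a) Average (11) over $\mathcal T$, whose sides have lengths $1/2$ and $1/4$. Writing $\operatorname{av}$ for uniform averages,
$$P[x\hat h]=2\operatorname{av}_t\{\Phi(\tfrac14,t)-\Phi(-\tfrac14,t)\}-\operatorname{av}_s\xi_{x,s},$$
$$P[y\hat h]=4\operatorname{av}_a\{\Phi(a,\tfrac34)-\Phi(a,\tfrac12)\}-\operatorname{av}_s\xi_{y,s}.$$
If $\Phi(s)$ is replaced by $\beta_s=a+t\beta$, the first terms on the right become $1$ and $\beta$. Lemma 2 and Minkowski's inequality therefore give
$$\|P[x\hat h]-1\|\le4.5\,\Delta,\qquad\|P[y\hat h]-\beta\|\le8.5\,\Delta .$$
Since $P[u\hat h]=(P[y\hat h]-\beta)-\beta(P[x\hat h]-1)$ and $|\beta|\le1$, we obtain $\|P[u\hat h]\|\le13\Delta$. The bound on $E\,P[\hat h^2]$ follows from Lemma 2 and Jensen's inequality.

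(b) Part (a) gives $EL_n(\hat h)\le191\Delta^2$. Now apply (3).

(c) Given the training data, each draw in Remark 2 has mean $\hat h$. Given only $s$ and $i$, the $o_k$ are i.i.d. with law $Q_s$. By Lemma 1, the expected squared $L^2(P_w)$ norm of a draw is at most
$$\frac{n^2}6\,\sup_{s,i}E_{Q_s}\mathrm{Var}_{Q_s}(\hat\beta\,|\,o_{-i})\le\frac{n^2\Delta^2}6 .$$
The simulation error $e$ thus has conditional mean zero and $E\,P[e^2]\le\Delta^2/6$. Since $L_n$ is quadratic, $|f|\le1$, and $|g|\le2$,
$$EL_n(\hat h+e)\le EL_n(\hat h)+6E\,P[e^2]\le192\Delta^2 .$$
Apply (3) again. $\square$

### C. Proof of Theorem 3

(a) The first inequality is Theorem 1. By Assumption 2, $(Q_s,\beta_s)\in\mathcal M^\circ$ for every $(P,\beta)\in\mathcal M$ and $s\in\mathcal T$. So $\Delta^2$ is at most the maximal risk of $\hat\beta$ over $\mathcal M^\circ$. Theorem 2(b) and $\omega_{Mn}\le\omega_n$ give the second inequality.

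(b) Fix a prior and a sample. Let $\bar G=E_*P[hx]$, and let $V$ be the denominator in the definition of $J_n$. Then $E_*L_n(ch)=(c\bar G-1)^2+c^2V$. Minimizing over $c$ and then over $h$ gives
$$\inf_hE_*L_n(h)=\frac1{1+J_n}. \tag{13}$$
Hence $B_{Mn}$ is at most the maximal expected loss $L_{Mn}$ of any learner based on $Mn$ observations. Theorem 2(b) and $L_{Mn}\le L_n$ give $B_{Mn}\le200R_n$.

For the other direction, first take finitely many members $(P_k,\beta_k)$, $k\le q$, of $\mathcal M^\circ$. Consider the vectors in $\mathbb R^q$ that dominate $(E_kL_n(\hat h))_{k\le q}$ coordinatewise for some learner. They form a convex set, because $L_n$ is convex. By the separating hyperplane theorem,
$$\inf_{\hat h}\max_kE_kL_n(\hat h)=\max_\pi\inf_{\hat h}\sum_k\pi_kE_kL_n(\hat h), \tag{14}$$
where the infima are over learners whose $q$ risks are finite.

Choose bounded functions $h_1=0,h_2,\dots$ whose loss vectors are dense in the set of all loss vectors in $\mathbb R^q$. Consider the learner that picks, among $h_1,\dots,h_l$, the function with the smallest posterior loss. It is measurable and has finite risks. By (13) and dominated convergence, its Bayes risk tends to $E(1+J_n)^{-1}$ as $l\to\infty$. So (14) is at most $B_n$. By Theorem 1 and (3), for every $\eta>0$ some estimator based on $2n$ observations has risk at most $64\sigma^2B_n+\eta$ at all $q$ members.

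Under the domination condition, all laws in $\mathcal M^\circ$ are dominated by one probability measure $\nu$. The $[-1,1]$-valued estimators form a weakly compact subset of $L^2(\nu^{2n})$. For each member of $\mathcal M^\circ$, the estimators with risk at most $64\sigma^2B_n+\eta$ form a convex subset. It is norm closed, by bounded convergence along a subsequence, and so it is weakly closed. We have shown that finitely many of these sets always intersect. Hence all of them do, and $R^\circ_{2n}\le64\sigma^2B_n$. By (a),
$$R_{4Mn}\le32\sigma^2\,\Omega_{2Mn}\le12800\,\sigma^2R^\circ_{2n}\le10^6\sigma^4B_n.\qquad\square$$

### D. Proof of Theorem 4

*Upper bounds in (a).* We have $P[m]=\beta+b/3$ and $V:=P[m^2]-(P[m])^2=2b^2/9$. Hence $\beta=P[m]-\sqrt{V/2}$.

Let $\bar y$ be the sample mean truncated to $[-1,1]$, and put
$$U=\frac{\ell}{n(n-1)}\sum_{i\ne j}y_iy_j1\{w_i=w_j\},\qquad\hat V=\max\{U-\bar y^2,0\}.$$
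The U-statistic $U$ is unbiased for $P[m^2]$. Its kernel has second moment at most $\ell\sigma^4$, and the conditional mean of the kernel given one observation is $ym(w)$. Therefore
$$\mathrm{Var}(U)\le\frac{4\sigma^2}n+\frac{2\ell\sigma^4}{n(n-1)} .$$
Since $\ell\ge n$, it follows that $E(\hat V-V)^2\le C\ell/n^2$.

Let $\hat\beta$ be $\bar y-\sqrt{\hat V/2}$ truncated to $[-1,1]$. From $(\sqrt{\hat V}-\sqrt V)^2\le\min\{|\hat V-V|,(\hat V-V)^2/V\}$ we get
$$E(\hat\beta-\beta)^2\le C\min\{\sqrt\ell/n,\ \ell/(n^2b^2)\}.$$
Under $Q_s$, the value $b$ is replaced by $tb\ge b/2$. Theorem 2(b) then gives the bound for the extracted instrument.

*A prior.* For both lower bounds, fix $\beta=0$ and $b$, and use the laws in $\mathcal M^\circ$. Choose the invalid cell uniformly and independently in each triple. Given $N$ observations, the posterior is again a product over triples. Let $p_j$ be the posterior probability that cell $j$ is invalid, so that $\bar g(j):=E_*g(j)=bp_j$.

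*Lower bound in (a).* Take $N=Mn$ and $b^2=\sqrt\ell/(4N)\le1/4$. The Kullback–Leibler divergence of $\kappa(b,1)$ from $\kappa(0,1)$ is at most their $\chi^2$ divergence, which is $b^2/8$. So the mutual information between the invalid cells and the data is at most $Nb^2/8$. Pinsker's inequality, applied in each triple, gives $E\sum_j(p_j-1/3)^2\le Nb^2/4$. Thus $d^2:=P[(\bar g-b/3)^2]$ satisfies
$$N\,Ed^2\le\frac{N^2b^4}{4\ell}=\frac1{64}.$$

For any $h$ we have $P[hx]=P[h]$, and by the Cauchy–Schwarz inequality,
$$\frac b3|P[h]|\le|P[h\bar g]|+d\,(P[h^2])^{1/2}\le(1+Nd^2)^{1/2}\big\{(P[h\bar g])^2+P[h^2]/N\big\}^{1/2}.$$
Since $(P[h\bar g])^2\le E_*(P[hu])^2$, we obtain $J_N\le9(1+Nd^2)/b^2$. By Jensen's inequality,
$$B_N\ge\frac1{1+EJ_N}\ge\frac{b^2}{10}.$$
Theorem 3(b) now gives $R_n\ge\sqrt\ell/(8000Mn)$. Note that this lower bound for estimating $\beta$ comes from a prior under which $\beta$ is known.

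*Part (b).* Take $N=c_0n$, $b=1/2$, and $K=\lfloor1/\epsilon\rfloor+1$. The probability that some triple contains more than $K$ observations is at most
$$\frac\ell3\,N^{K+1}\Big(\frac3\ell\Big)^{K+1}=N\Big(\frac{3N}\ell\Big)^K,$$
which tends to zero.

One observation multiplies the likelihood ratio for the invalidity of its cell by $3/4$, $1$, or $5/4$. When no triple contains more than $K$ observations, every $p_j$ is therefore at least $(3/5)^K/3$. On that event, any selection rule satisfies
$$E_*\Big(\frac{P[\hat hy]}{P[\hat hx]}-\beta\Big)=\frac{P[\hat h\bar g]}{P[\hat h]}\ge\frac16\Big(\frac35\Big)^K .$$
By Jensen's inequality, the Bayes mean square of this bias is at least $(3/5)^{2K}/72$ for all large $n$. The supremum over members is at least as large. $\square$
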